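# Sharp Worst-Case Margins for Controller Synthesis under Temporal Logic Deadlines with an Unknown Disturbance Clearing Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** Recovery deadlines run from a disturbance, but the controller may not be told when the disturbance ended. In this paper, we determine how much margin a library of nominal trajectories then needs. We consider sampled switched linear systems with a known mode sequence, a measured state and Gaussian noise, and allow deadlines to be postponed by a fixed slack. To leading order as the failure probability vanishes, and in the worst case over specifications and libraries, the margin is proportional to an explicit block norm of the noise impulse response. This norm lies between the $\ell_2$ norm of stochastic design and the $\ell_1$ norm of robust design, and a threshold restart rule attains it. Memoryless feedback obeys a second block norm. For stable time-invariant dynamics, that norm tends to the $\ell_1$ norm on long horizons, whatever the slack. The lower bounds assume that the input affects the constrained output. The memoryless one also assumes invertible dynamics and appends noise-free states to the plant.

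## I. Introduction

Frequency regulation requirements are naturally written as deadlines, such as "within two seconds of a disturbance, the frequency must return to a given band and stay there". Xu, Julius, Topcu and Chow [1] meet such metric temporal logic (MTL) specifications under stochastic wind in two steps. They compute nominal trajectories that satisfy the specification with a margin, and then build a feedback law that moves between the stored trajectories. They allow unexpected disturbances, but all deadlines run from one known instant.

We ask what margin the stored trajectories need if the deadlines run from the end of the latest disturbance and the controller is not told when that is.

The difficulty is that a slow gust resembles ordinary wind. If the gust is still acting, the controller should start a new nominal trajectory, because the margin of the old one is being used up. If the gust has already ended, a new trajectory may miss a deadline that is now running. We show that this conflict makes the errors of successive time blocks add linearly instead of in quadrature, and we identify the blocks exactly.

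### A. Related Works

The margins in [1] come from stochastic bisimulation functions [2]. The closest margin results are in stochastic predictive control. Margins of $\ell_2$ type, with resets of the nominal state, appear in [3], [4]. Recursive feasibility under bounded noise is obtained in [5], [6] by treating part of the noise as worst case, as with the invariant sets of [7]. These works have no recovery deadlines, so a reset cannot make the system late.

Bordais et al. [8] impose bounded-horizon probabilistic requirements after every history of a finite Markov decision process, and study the decidability of synthesis. Stationary and time-dependent policies are compared in [9], [10]. Our controllers, including the memoryless ones, know the time and lack only the clearing time. To our knowledge, the resulting margin has not been studied.

Several ingredients are borrowed. The worst case over the past follows Lorden's criterion for change detection [11]. Our tubes are related to dwell-time invariant sets [12], and our norms to amalgam norms [13]. The lower bounds chain together scenarios that are hard to distinguish, in the spirit of [14]. The preference for trajectories that are further advanced comes from the feedback law of [1].

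### B. Contributions and Advantages

**1. The margin for feedback with memory:** We give a restart rule that stores only a trajectory index and a nominal state (Theorem 1). For every plant whose input affects the constrained output, there are a specification and a library on which no controller does better to leading order (Theorem 2).

**2. The margin for memoryless feedback:** We give a memoryless law with a second explicit margin (Theorem 3). For plants as above with invertible dynamics, it is optimal in the same sense if noise-free states may be appended (Theorem 4).

## II. Preliminaries

### A. Switched Stochastic Control Systems

For a known mode sequence, we consider

$$x_{t+1}=A_tx_t+B_tu_t+\Sigma_tw_t+g_t,\qquad 0\le t<T. \tag{1}$$

The state $x_t\in\mathbb R^n$ is measured, the $w_t\in\mathbb R^{n_w}$ are independent standard Gaussian vectors, and $g_t$ is an unexpected disturbance. Sampling the linear systems of [1] gives this form with invertible $A_t$. We write $\Phi(t,s)=A_{t-1}\cdots A_s$ and $\Phi(t,t)=I$. The standard Gaussian upper tail is denoted by $Q$.

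**Definition 1 (Scenario).** A **scenario** consists of an initial state, a **clearing time** $s\le T$, and a disturbance with $g_t=0$ for $t\ge s$. For $t<s$, $g_t$ may be any measurable function of the noise and inputs up to and including time $t$.

**Definition 2 (Controller).** A **controller** is a sequence of measurable maps $u_t=\chi_t(x_0,\dots,x_t,\vartheta)$, $t\le T$, where the random seed $\vartheta$ is independent of the noise. It is **memoryless** if $u_t=\chi_t(x_t,\vartheta)$. It is not given the scenario.

### B. Metric Temporal Logic Specifications

We use the deadline fragment of [1], evaluated at the sampling instants and with thresholds that may depend on time:

$$\varphi_s=\bigwedge_{\nu=1}^{N}\Box_{[s+\tau_\nu,T]}\big(a_\nu^\top x_t+c_\nu^\top u_t\le b_{\nu,t}\big). \tag{2}$$

Thus predicate $\nu$ must hold from $\tau_\nu\ge0$ steps after time $s$ onward. The value $b_{\nu,t}=+\infty$ switches it off at time $t$.

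We fix an integer **slack** $\Delta\ge0$ and put $d=\Delta+1$. The formula $\varphi_s^\Delta$ is obtained by adding $\Delta$ to every positive deadline $\tau_\nu$. Predicates with deadline zero are never relaxed.

**Definition 3 (Library).** A **plan** consists of a start time $r$, a compact initial set $X$ and inputs $v_r,\dots,v_T$. Its nominal trajectories satisfy $\xi_r\in X$ and $\xi_{t+1}=A_t\xi_t+B_tv_t$. A **library** is a finite list of plans. It **has margins** $m_t(\cdot)$ if every nominal trajectory of every plan satisfies

$$a_\nu^\top\xi_t+c_\nu^\top v_t\le b_{\nu,t}-m_t(a_\nu),\qquad r+\tau_\nu\le t\le T, \tag{3}$$

for all $\nu$. We write $\mathcal X_s$ for the union of the initial sets of the plans that start at $s$.

**Definition 4 (Risk).** The **risk** of a controller is the supremum over all scenarios of

$$P\{x_s\in\mathcal X_s\text{ and }\varphi_s^\Delta\text{ is violated}\}.$$

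We will use the following observation twice. If a predicate of $\varphi_s^\Delta$ is in force at time $t$ and $r\le\min(t,s+\Delta)$, then $t\ge r+\tau_\nu$. Hence (3) gives:

**(S)** Suppose that at time $t$ the controller applies the input of a plan with start time at most $\min(t,s+\Delta)$. Suppose also that a nominal trajectory of this plan satisfies $a^\top(x_t-\xi_t)\le m_t(a)$ for all $a$. Then $\varphi_s^\Delta$ is not violated at time $t$.

## III. Block Norms and Restart Tubes

### A. Two Block Norms

The noise impulse response of $a^\top x_t$ is $h=h^{a,t}=(h_0,\dots,h_{t-1})$, where

$$h_j=\Sigma_j^\top\Phi(t,j+1)^\top a.$$

For an integer interval $I$, let $\|h_I\|=(\sum_{j\in I}|h_j|^2)^{1/2}$. Put $\|h\|_2=\|h_{[0,t)}\|$ and $\|h\|_1=\sum_j|h_j|$.

**Definition 5 (Block norms).** A partition $0=t_0<t_1<\dots<t_{k+1}=t$, with $k\ge0$, has cuts $t_1,\dots,t_k$ and blocks $I_i=[t_i,t_{i+1})$. We define

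$$\|h\|_{(d)}=\max\Big\{\sum_{i=0}^k\|h_{I_i}\|:\ t_i-t_{i-1}\ge d\ \text{ for }1\le i\le k\Big\},$$

$$\|h\|_{[d]}=\max\Big\{\sum_{i=0}^k\|h_{I_i}\|:\ t_i\ge id\ \text{ for }1\le i\le k\Big\}.$$

Both are zero for $t=0$.

In the first norm, every block except the last has length at least $d$. In the second, a long early block may pay for many short blocks later.

**Proposition 1.** We have

$$\max\big(\|h\|_2,\ \|h\|_1/\sqrt d\big)\le\|h\|_{(d)}\le\|h\|_{[d]}\le\min\big(\|h\|_1,\ \sqrt{\lceil t/d\rceil}\,\|h\|_2\big).$$

If $A_t=A$ is Schur stable and $\Sigma_t=\Sigma$, then for every fixed $d$,

$$\lim_{t\to\infty}\|h^{a,t}\|_{[d]}=\sum_{j\ge0}|a^\top A^j\Sigma|.$$

*Proof:* The lower bounds come from the partition with no cuts and from the partition with cuts at the multiples of $d$, using Cauchy–Schwarz on each block. The middle inequality holds because the first family of partitions is contained in the second. For the upper bounds, use $\|h_I\|\le\sum_{j\in I}|h_j|$ and $k+1\le\lceil t/d\rceil$.

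For any $L$, the cuts $t-L,\dots,t-1$ satisfy $t_i\ge id$ once $t\ge L(d+1)$. They give at least the first $L$ terms of the series, which proves the limit. ∎

### B. Restart Tubes

Fix $\beta>0$. The noise accumulated over $[r,t)$ and its confidence ellipsoid are

$$W_{r,t}=\sum_{j=r}^{t-1}\Phi(t,j+1)\Sigma_jw_j,$$

$$E_{r,t}=\Big\{\sum_{j=r}^{t-1}\Phi(t,j+1)\Sigma_j\omega_j:\ \sum_j|\omega_j|^2\le\beta^2\Big\}.$$

The maximum of $a^\top e$ over $E_{r,t}$ is $\beta\|h_{[r,t)}\|$, and $E_{r,t}\subset E_{s,t}$ for $s\le r$. The least-norm $\omega$ that produces $W_{r,t}$ is an orthogonal projection of the noise, of rank at most $n$. Therefore

$$P\{W_{r,t}\notin E_{r,t}\}\le P\{\chi_n^2>\beta^2\}, \tag{4}$$

where $\chi_n^2$ denotes a chi-squared variable with $n$ degrees of freedom.

**Definition 6 (Restart tube).** Closed sets $R_0,\dots,R_T$ containing the origin form a **restart tube** if

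$$\Phi(t,s)R_s+E_{s,t}\subset R_t\qquad\text{whenever }t-s\ge d. \tag{5}$$

The margins of the tube are

$$m_t(a)=\max_{s\le t}\ \sup\{a^\top e:\ e\in\Phi(t,s)R_s+E_{s,t}\}.$$

**Proposition 2.** Let $R_t=\{0\}$ for $t<d$, and otherwise let

$$R_t=\operatorname{conv}\bigcup_{s\le t-d}\big(\Phi(t,s)R_s+E_{s,t}\big). \tag{6}$$

This restart tube has margins $\beta\|h^{a,t}\|_{(d)}$ for all $a$ and $t$. No restart tube has a smaller margin for any $a$ and $t$.

*Proof:* Fix $a$ and $t$. For $r\le t$, put $f(r)=\sup_{e\in R_r}a^\top\Phi(t,r)e$. Then $f(r)=0$ for $r<d$, and for $r\ge d$,

$$f(r)=\max_{s\le r-d}\big(f(s)+\beta\|h_{[s,r)}\|\big).$$

Moreover,

$$m_t(a)=\max_{s\le t}\big(f(s)+\beta\|h_{[s,t)}\|\big).$$

In both maxima, the terms with $0<s<d$ are dominated by the term with $s=0$. By induction, for $r\ge d$ the number $f(r)/\beta$ is the largest block sum over partitions of $[0,r)$ into blocks of length at least $d$. The second maximum appends a last block of any length, which gives $\beta\|h\|_{(d)}$. For any other restart tube, $f\ge0$ and the recursion for $f$ holds with $\ge$. ∎

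The recursion computes $\|h\|_{(d)}$ from the numbers $|h_j|$ in $O(t^2)$ operations. A quadratic bisimulation function of the kind used in [1] gives a tube in closed form.

**Proposition 3.** Suppose that $M_t\succ0$, $0<\rho<1$, $\sigma>0$, and

$$A_t^\top M_{t+1}A_t\preceq\rho^2M_t,\qquad \Sigma_t^\top M_{t+1}\Sigma_t\preceq\sigma^2(1-\rho^2)I.$$

Put $\kappa=\sqrt{(1+\rho^d)/(1-\rho^d)}$. Then $R_t=\{e:e^\top M_te\le\beta^2\sigma^2\kappa^2\}$ is a restart tube, and

$$m_t(a)\le\beta\sigma\sqrt{\frac{2}{1-\rho^d}}\ \sqrt{a^\top M_t^{-1}a}.$$

*Proof:* Let $y=\rho^{t-s}$. By the triangle and Cauchy–Schwarz inequalities, every point of $\Phi(t,s)R_s+E_{s,t}$ has $M_t$-norm at most

$$\beta\sigma\big(y\kappa+\sqrt{1-y^2}\big). \tag{7}$$

If $y\le\rho^d$, then $\sqrt{(1+y)/(1-y)}\le\kappa$, so the bracket is at most $\kappa$. This proves (5). For every $y$, the bracket is at most $\sqrt{1+\kappa^2}=\sqrt{2/(1-\rho^d)}$. ∎

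For one continuous-time mode with $A^\top M+MA+\mu M\preceq0$, $\mu>0$, and sampling period $T_s$, we may take $\rho=e^{-\mu T_s/2}$. We do not use the decaying noise margins of [1], whose derivation omits the weight $e^{\mu t}$ from the Itô correction term.

## IV. Stochastic Controller Synthesis

A controller that is told $s$ can start a plan at that time. By (4), margins $\beta\|h\|_2$ then give risk at most $T\,P\{\chi_n^2>\beta^2\}$. Conversely, if the input is forced to be zero, a margin of exactly $\beta\|h\|_2>0$ is exceeded with probability $Q(\beta)$. The $\ell_2$ norm is therefore our reference.

### A. Feedback Controller Synthesis with Memory

The controller keeps its plan until the error leaves the restart tube.

**Algorithm 1: Restart rule.** Initially no plan is active. At each time $t$:

1. Test whether $x_t\in\mathcal X_t$ and either no plan is active or $x_t-\xi\notin R_t$.
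2. If so, activate the first plan that starts at $t$ and has $x_t$ in its initial set, and put $\xi\gets x_t$.
3. If a plan is active, apply its input $v_t$ and put $\xi\gets A_t\xi+B_tv_t$. Otherwise apply zero.

**Theorem 1.** If the library has the margins of a restart tube, then Algorithm 1 with that tube has risk at most

$$\binom{T+1}{2}P\{\chi_n^2>\beta^2\}.$$

In particular, with the tube (6), the margins $\beta\|h^{a,t}\|_{(d)}$ suffice.

*Proof:* See Appendix.

**Theorem 2.** Fix a plant (1), a vector $a$ and a time $t\le T$ such that

$$h=h^{a,t}\ne0,\qquad a^\top\Phi(t,j+1)B_j\ne0\quad(0<j<t). \tag{8}$$

For every $\beta>0$, there are a specification (2) and a library with the following properties.

1. The only state constraint is an upper bound on $a^\top x_t$ at time $t$.
2. All plans meet this constraint with margin $\beta\|h\|_{(d)}$ and satisfy the other predicates.
3. Every controller has risk at least $Q\big(\beta+\sqrt{2\ln(3t)}\big)$.

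The last bound holds even if the only disturbances are deterministic gusts $g_j=\Sigma_j\gamma_j$.

*Proof:* See Appendix.

For $\beta\ge\sqrt n$, Gaussian concentration gives $P\{\chi_n^2>\beta^2\}\le e^{-(\beta-\sqrt n)^2/2}$. So risk at most $\epsilon$ is guaranteed by the margins

$$\Big(\sqrt n+\sqrt{2\ln(T^2/\epsilon)}\Big)\|h^{a,t}\|_{(d)}.$$

Conversely, consider nonnegative margins that leave noise-free predicates untightened and guarantee risk at most $\epsilon$ for all specifications and libraries. Under (8), Theorem 2 forces

$$m_t(a)\ge\Big(Q^{-1}(\epsilon)-\sqrt{2\ln(3t)}\Big)\|h^{a,t}\|_{(d)},$$

however large the margins are in other directions or at other times. For a fixed plant and horizon, both bounds equal

$$(1+o(1))\sqrt{2\ln(1/\epsilon)}\ \|h^{a,t}\|_{(d)}\qquad(\epsilon\to0).$$

Without slack, this norm is $\|h\|_1$, so the Gaussian noise must be budgeted as a worst-case signal.

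### B. Memoryless Feedback Controller Synthesis

A memoryless law must infer a plan from the state alone. A **description** of a state $x$ at time $t$ consists of:

- an integer $i\ge0$ and times $0=t_0\le t_1\le\dots\le t_i\le t_{i+1}=t$, with $t_l\ge ld$ for $l\le i$;
- a plan with start time $r\le t$ and $r<(i+1)d$, together with one of its nominal trajectories $\xi$;
- vectors $\omega_0,\dots,\omega_{t-1}$, with energy $\sum_j|\omega_j|^2\le\beta^2$ on each block $[t_l,t_{l+1})$, such that

$$x=\xi_t+\sum_{j<t}\Phi(t,j+1)\Sigma_j\omega_j.$$

Its **rank** is the pair consisting of $i$ and the energy on the last block. Ranks are ordered lexicographically. The law applies the input of the first plan that occurs in a description of least rank. It applies zero if there is no description.

**Theorem 3.** If the library has margins $\beta\|h^{a,t}\|_{[d]}$, then this memoryless law has risk at most $P\{\chi^2_{n_wT}>\beta^2\}$.

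*Proof:* See Appendix.

**Theorem 4.** Assume (8), and let the matrices $A_j$ be invertible. One can append fewer than $t/d$ linear states, decoupled from $x$, the input and the noise, so that the following holds. For every $\beta>0$, there are a specification and a library such that:

1. The only constraint involving $x$ is an upper bound on $a^\top x_t$ at time $t$.
2. All plans meet this constraint with margin $\beta\|h\|_{[d]}$ and satisfy the other predicates.
3. Every memoryless controller has risk at least $Q\big(\beta+\sqrt{2\ln(3t)}\big)$.

*Proof:* See Appendix.

For fixed $T$, the bounds in Theorems 3 and 4 are both $e^{-\beta^2/2+o(\beta^2)}$. The leading-order worst-case margins, in units of $\sqrt{2\ln(1/\epsilon)}$, are therefore as follows.

| Controller | Permitted cuts | Margin |
|---|---|---|
| Told the clearing time | none | $\Vert h\Vert_2$ |
| Not told, with memory | $t_i-t_{i-1}\ge d$ | $\Vert h\Vert_{(d)}$ |
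| Not told, memoryless | $t_i\ge id$ | $\Vert h\Vert_{[d]}$ |

By Proposition 1, for stable time-invariant dynamics the benefit of any fixed slack in the last row disappears as $t\to\infty$.

## V. Case Study: Frequency Regulation

Theorem 2 uses thresholds that vary in time. We now show that nearly the same margin can be necessary in a fully time-invariant problem. Consider a swing equation without governor, with noise in the power balance and a storage input:

$$x_{t+1}=\rho x_t+u_t+\sqrt{1-\rho^2}\,w_t+g_t,\qquad 0<\rho<1. \tag{9}$$

Here $x$ is the frequency deviation, normalized so that $\|h\|_2\to1$ for $a=1$. Then $\|h\|_1\to\sqrt{(1+\rho)/(1-\rho)}$, and

$$\lim_{t\to\infty}\|h\|_{(d)}=\max_{l\ge0}\big(\rho^l\kappa+\sqrt{1-\rho^{2l}}\big). \tag{10}$$

The upper bound in (10) follows from (7) and Proposition 2. For the lower bound, take a last block of length $l$ preceded by blocks of length $d$, with the remainder absorbed in the first block. As $T_s\to0$ with $\rho^d$ fixed, (10) tends to $\sqrt{2/(1-\rho^d)}$. Thus the constant in Proposition 3 is sharp.

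Let the storage deliver one pulse, after which the frequency must stay in a band:

$$\varphi_s=\Box_{[s+1,T]}\big(|x|\le b\ \wedge\ u=0\big),\qquad \mathcal X_s=[-b,b]\ \text{ for all }s. \tag{11}$$

To form a library, divide $[-b,b]$ into short intervals and let each plan cancel the midpoint of its interval. The margin on $|x|\le b$ is then arbitrarily close to $b$.

**Proposition 4.** For (9) and (11), suppose that $T>d$ and

$$0<b\le\beta\,(1-\rho^{T-d})\sqrt{\frac{1+\rho}{d(1-\rho)}}.$$

Then every controller has risk at least $Q\big(\beta+\sqrt{2\ln(4T)}\big)$.

*Proof:* See Appendix.

The inertia and damping in [1] give a time constant of 8 s. With $T_s=0.02$ s, we have $\rho=e^{-0.0025}$. The table evaluates the formulas above, with $\epsilon\to0$ first and then $T\to\infty$. Entries are multiples of the margin needed when the clearing time is known.

| $d$ | Slack | Sufficient, by (10) | Necessary for (11) |
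|---|---|---|---|
| 1 | 0 s | 28.3 | 28.3 |
| 25 | 0.48 s | 5.75 | 5.66 |
| 100 | 1.98 s | 3.01 | 2.83 |
| 400 | 7.98 s | 1.78 | 1.41 |

Without slack, the necessary margin diverges like $T_s^{-1/2}$ as the sampling period decreases.

## VI. Conclusions

For sampled switched linear Gaussian systems, an unknown clearing time replaces the $\ell_2$ margin by a sum of $\ell_2$ margins over time blocks. We identified the permitted blocks for controllers with and without memory, and constructed controllers that attain the resulting margins. Under the assumptions of Theorems 2 and 4, these margins are optimal to leading order in the worst case. A particular specification may need less.

## Appendix

The lower bounds use a standard consequence of the Neyman–Pearson lemma.

**Lemma 1.** Let an event be determined by a standard Gaussian vector and an independent seed. Suppose that it has probability at least $p>0$ after the Gaussian vector is shifted by a fixed vector of norm at most $\beta$. Then its original probability is at least $Q\big(\beta+\sqrt{2\ln(1/p)}\big)$.

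*Proof:* Write the original probability as $Q(y)$. Among events of this probability, a half-space normal to the shift has the largest shifted probability. Hence $p\le Q(y-\beta)$. Since $Q(z)\le e^{-z^2/2}$ for $z\ge0$, we get $y-\beta\le\sqrt{2\ln(1/p)}$. ∎

**Proof of Theorem 1:**

Fix a scenario and suppose that $x_s\in\mathcal X_s$. After step 2 at time $s$, a plan is active and its error $e_s=x_s-\xi_s$ lies in $R_s$, whatever happened earlier.

Consider the event that $W_{r,t}\in E_{r,t}$ for all $s\le r<t\le T$. By (4), its complement has probability at most the stated bound. We show that $\varphi_s^\Delta$ holds on this event.

Let $t>s$. If there was no restart in $(s,t)$, the error before the test at time $t$ is $\Phi(t,s)e_s+W_{s,t}$. If the latest such restart was at $r$, the error is $W_{r,t}\in E_{r,t}\subset E_{s,t}$. Since $0\in R_s$, in both cases the error lies in

$$D_t=\Phi(t,s)R_s+E_{s,t}.$$

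For $t\ge s+d$, (5) gives $D_t\subset R_t$, so no restart occurs. Thus at every time $t\ge s$, the active plan has start time at most $\min(t,s+\Delta)$.

A restart sets the error to $0\in D_t$. So the error after step 2 lies in $D_t$ for all $t\ge s$, and satisfies $a^\top e\le m_t(a)$ for all $a$. Now apply (S). ∎

**Proof of Theorem 2:**

Take a partition that attains $\|h\|_{(d)}$. Define

$$\gamma_j=\frac{\beta h_j}{\|h_{I_i}\|}\quad(j\in I_i),\qquad b=\sum_{j<t}h_j^\top\gamma_j=\beta\sum_{i=0}^k\|h_{I_i}\|, \tag{12}$$

with $\gamma_j=0$ on blocks where $h$ vanishes. On each block, $\gamma$ has norm at most $\beta$. The specification consists of:

- (i) $a^\top x_t\le b$ at time $t$, with deadline 0;
- (ii) $u_j=0$ at all times $j\notin\{t_1,\dots,t_k\}$, with deadline 0;
- (iii) $u=0$, with deadline 1.

Let $P_*$ refer to the system with $x_0=0$ and the full gust $g_j=\Sigma_j\gamma_j$, $j<t$. Let $z$ be its zero-input trajectory. Then $a^\top z_t$ is a nondegenerate Gaussian variable with mean $b$. Put $X^0=\{0\}$, and choose closed balls $X^1,\dots,X^k$ so large that the event

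$$G=\{a^\top z_t>b,\ \ z_{t_i}\in X^i\text{ for }0\le i\le k\}$$

has $P_*(G)\ge1/3$.

Plan $i$ starts at $t_i$ from $X^i$. Plan 0 has zero input. For $i\ge1$, plan $i$ acts only at time $t_i$. By (8) and compactness, that input can be chosen so that $a^\top\xi_t\le0$ on all its nominal trajectories. Every plan then satisfies (ii) and (iii), and meets (i) with margin $b=\beta\|h\|_{(d)}$.

Fix a controller. For $0\le i\le k$, let $F_i$ be the event that $x_{t_i}\in X^i$ and $\varphi^\Delta_{t_i}$ is violated at or before time $t_{i+1}$. We claim that $G\subset\bigcup_iF_i$.

If all inputs before time $t$ vanish, then $x=z$, so (i) fails and $F_k$ occurs. Otherwise let $j<t$ be the time of the first nonzero input, so that $x=z$ up to time $j$.

- If $j=0$, then (ii) fails and $F_0$ occurs.
- If $t_i<j<t_{i+1}$, then (ii) fails and $F_i$ occurs.
- If $j=t_{i+1}$ with $i<k$, then $j\ge t_i+1+\Delta$. So (iii) fails despite the slack, and $F_i$ occurs.

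This proves the claim. Since $k+1\le t$, some $i$ has $P_*(F_i)\ge1/(3t)$.

Now take the scenario with $x_0=0$, clearing time $t_i$, and $g_j=\Sigma_j\gamma_j$ for $j<t_i$. Shifting its noise by $\gamma$ on $I_i$ reproduces the full-gust closed loop up to time $t_{i+1}$. By Lemma 1, $F_i$ has probability at least $Q(\beta+\sqrt{2\ln(3t)})$ in this scenario. This probability is at most the risk. ∎

**Proof of Theorem 3:**

There are finitely many choices of plan and cuts. For each choice, the states that have a description with last-block energy at most a given number form a compact set. Hence a least rank exists whenever a description exists, and the law is measurable.

Fix a scenario, suppose that $x_s\in\mathcal X_s$, and put

$$k=\lfloor s/d\rfloor,\qquad V_t=\sum_{j=s}^{t-1}|w_j|^2.$$

It suffices to prove $\varphi_s^\Delta$ on the event $V_T\le\beta^2$. We claim that on this event, for every $t\ge s$, the state $x_t$ has a description of rank at most $(k,V_t)$.

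At time $s$, use a plan that starts from $x_s$, the cuts $t_l=ld$ for $l\le k$, and $\omega=0$. This is a description because $kd\le s<(k+1)d$.

Suppose that the law uses, at time $t$, a description of rank $(i,V)\le(k,V_t)$.

- If $i=k$, append $\omega_t=w_t$ to its last block. This describes $x_{t+1}$ with rank $(k,V+|w_t|^2)\le(k,V_{t+1})$.
- If $i<k$, add a cut at $t$, which is allowed because $t\ge kd\ge(i+1)d$. Then append $\omega_t=w_t$. This describes $x_{t+1}$ with rank $(i+1,|w_t|^2)\le(k,V_{t+1})$.

The claim follows. Consequently, the plan used at time $t$ has $r\le t$ and $r\le(k+1)d-1\le s+\Delta$. Deleting empty blocks preserves the conditions $t_l\ge ld$, so Cauchy–Schwarz on each block gives

$$a^\top(x_t-\xi_t)=\sum_{j<t}h_j^\top\omega_j\le\beta\|h^{a,t}\|_{[d]}$$

for all $a$. Now apply (S). ∎

**Proof of Theorem 4:**

Take a partition that attains $\|h\|_{[d]}$, and define $\gamma$ and $b$ by (12). We build scenarios $0,\dots,k$ such that a memoryless law confuses scenarios $i-1$ and $i$ at time $t_i$.

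Append a state $\zeta\in\mathbb R^k$. Its $i$th coordinate stays constant, except that it is set to zero in the step leading to time $t_i$. Note that $kd\le t_k<t$. For $0\le i\le k+1$, put

$$\bar z_i=\sum_{j<t_i}\Phi(t_i,j+1)\Sigma_j\gamma_j,\qquad Z_i=\bar z_i+W_{0,t_i}.$$

For $0\le i\le k$, define a zero-input trajectory of the enlarged plant by

$$z^i_j=\Phi(j,0)\Phi(t_i,0)^{-1}\bar z_i+W_{0,j},\qquad
\zeta^i_j=\begin{cases}\mathbf e_i,&j<t_i,\\0,&j\ge t_i,\end{cases}$$

where $\mathbf e_i$ is the $i$th unit vector. In particular, $\zeta^0\equiv0$.

The specification consists of (i) and (ii) from the proof of Theorem 2, together with:

- (iii′) for each $1\le i\le k$, $u=0$ at time $t_i$, with deadline $t_i-id+1$;
- (iv) $\|u\|_\infty\le K(1-\mathbf 1^\top\zeta)$, with deadline 0.

Plan $i$ starts at time $id$ from $X^i\times\{\zeta^i_{id}\}$. Here $X^0=\{0\}$, and for $i\ge1$, $X^i$ is a closed ball that contains $z^i_{id}$ with probability at least $1-1/(6t)$. As before, plan 0 has zero input, and plan $i\ge1$ acts only at time $t_i$ and achieves $a^\top\xi_t\le0$. Let $K$ bound these inputs.

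All plans satisfy (ii) and (iv). They satisfy (iii′) because, for plan $i$, the $i$th predicate comes into force only at time $t_i+1$. They meet (i) with margin $b=\beta\|h\|_{[d]}$.

Scenario $i$ has clearing time $id$ and puts the state at $(z^i_{id},\zeta^i_{id})$ at that time. Let $F_i$ be the event that $z^i_{id}\in X^i$ and $\varphi^\Delta_{id}$ is violated. Let $\tilde P_i$ denote probability in scenario $i$ after the noise is shifted by $\gamma$ on $I_i$. The shift does not affect $z^i_{id}$, because $id\le t_i$. Under $\tilde P_i$, the vectors $z^i_{t_i}$ and $z^i_{t_{i+1}}$ have the unshifted laws of $Z_i$ and $Z_{i+1}$, and are independent of the seed.

Fix a memoryless controller. Put $\pi_0=0$ and

$$\pi_i=P\{\chi_{t_i}((Z_i,0),\vartheta)\ne0\}\quad(1\le i\le k),\qquad \pi_{k+1}=P\{a^\top Z_{k+1}>b\}=\tfrac12.$$

We claim that

$$\pi_{i+1}\le\pi_i+\tilde P_i(F_i)+\frac1{6t},\qquad0\le i\le k. \tag{13}$$

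Suppose that $z^i_{id}\in X^i$ and that the event defining $\pi_{i+1}$ holds for $z^i_{t_{i+1}}$. If $i\ge1$, suppose also that the law returns zero at $(z^i_{t_i},0)$ at time $t_i$. These conditions have joint $\tilde P_i$-probability at least $\pi_{i+1}-\pi_i-1/(6t)$, so it suffices to show that they imply $F_i$.

The closed loop follows $(z^i,\zeta^i)$ up to the first time $j\ge id$ at which its input is nonzero. If $i<k$, then $j\le t_{i+1}$. The cases are as follows.

- If $j<t_i$, then (iv) fails.
- If $j=t_i$, then $i=0$ and (ii) fails.
- If $t_i<j<t_{i+1}$, then (ii) fails.
- If $j=t_{i+1}$ and $i<k$, then predicate $i+1$ of (iii′) fails. Indeed, with the slack it is in force from time $id+\big(t_{i+1}-(i+1)d+1\big)+\Delta=t_{i+1}$.
- If $i=k$ and no input is applied before time $t$, then (i) fails.

This proves (13). Summing over $i$ gives $\sum_i\tilde P_i(F_i)\ge1/2-1/6=1/3$. Hence some $i$ has $\tilde P_i(F_i)\ge1/(3t)$, and Lemma 1 completes the proof. ∎

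**Proof of Proposition 4:**

Start from $x_0=0$ with no disturbance before time $d$. Choose $\varsigma\in\{-1,1\}$ such that $P\{\varsigma x_d\ge0\}\ge1/2$. Put $\gamma_j=0$ for $j<d$ and $\gamma_j=\varsigma\beta/\sqrt d$ for $j\ge d$. Let $P_*$ refer to the full gust $g_j=\sqrt{1-\rho^2}\,\gamma_j$.

For $d\le j\le T$, let $F_j$ be the event that $j$ is the first time from $d$ onward with $|x_j|>b$ or $u_j\ne0$. By independence, $\varsigma x_d\ge0$ and $\varsigma W_{d,T}>0$ hold together with probability at least $1/4$. On this event, if no input is applied during $[d,T)$, then

$$\varsigma x_T>\frac{\beta}{\sqrt d}\sqrt{1-\rho^2}\ \frac{1-\rho^{T-d}}{1-\rho}\ge b.$$

Hence some $j$ has $P_*(F_j)\ge1/(4T)$.

Put $s=0$ if $j<2d$, and $s=j-d$ otherwise. On $F_j$, we have $x_s\in[-b,b]$, and $\varphi^\Delta_s$ is violated at time $j$. The restriction of $\gamma$ to $[s,j)$ has norm at most $\beta$. Apply Lemma 1 to the scenario in which the gust clears at time $s$. ∎
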